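# Online Ordinal Regression under Stochastic Ordering Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinal regression under one modeling assumption: the rank is stochastically increasing in an unknown linear score. The noise is otherwise arbitrary, there is no margin, and an adaptive adversary chooses the inputs. We give a polynomial-time algorithm whose regret against the Bayes ranking rule after $T$ rounds is $\tilde O(\sqrt T)$ whenever the cost is a convex function of the rank error, and $\tilde O(T^{2/3})$ for every cost matrix. The hidden factors are polynomial in the dimension and in the bit length of the inputs. For normalized costs, the first bound does not depend on the number of ranks. Both exponents are optimal, even for algorithms with unlimited time. The algorithm turns each example into extended examples and forecasts their labels so as to pass a family of reweighted calibration tests. We also show that it matters that the decision boundaries are parallel. If they are only nested, as happens when the noise scale is a second linear function, no comparable algorithm exists under the learning-with-errors assumption.

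## 1 Introduction

In *ordinal regression*, the label of an example is a grade on an ordered scale. A patient, for instance, may describe pain as absent, mild, moderate, or severe. Such grades are noisy, and the form of the noise is seldom known. Often we only believe that higher grades become more likely as some underlying score grows. This belief is called *stochastic ordering* [1, 2].

Li and Lin [3, 4] reduced ordinal regression to weighted binary classification on extended examples, and showed that a good binary classifier yields a good ranking rule. Their reduction leaves open whether such a classifier can be found efficiently under stochastic ordering. Existing algorithms ask for more.

- Perceptron ranking [5] handles adversarial inputs, but its mistake bound needs separable data and is polynomial in the inverse margin.
- Cumulative link models [1] fix the noise distribution.
- The Isotron and its relatives [6, 7, 8] learn the link from i.i.d. data, at a price polynomial in its Lipschitz constant.
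- Distributional index models [9, 10] allow an arbitrary monotone link. They have been analyzed for i.i.d. inputs under regularity conditions, and the estimator in [10] is computed by a grid search over directions.

Removing these conditions matters for two reasons. First, margins and Lipschitz constants can be exponentially bad in the size of the input. Second, a ranking system usually influences which items are graded next, so its inputs are not i.i.d.

In this paper, we remove all of these conditions together. For $d$-dimensional integer inputs of magnitude at most $N$, we obtain regret $\mathrm{poly}(d,\log N,\log T)\sqrt T$ in polynomial time for the usual convex costs. For all other costs, $\sqrt T$ becomes $T^{2/3}$. Even for two ranks and a constant rate of label flips, we know of no earlier published polynomial-time algorithm with such a guarantee on adversarial inputs.

The main idea is that a learner need not resolve the score at every scale. We weight the examples so that a scale can dominate only if many examples are spread over it. If the forecasts are accurate on those examples, then monotonicity controls the error on all the examples at smaller scales.

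Section 2 reduces the ranking problem to a forecasting problem. Section 3 describes the forecaster, and Section 4 proves the regret bounds. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 The online framework

Let $\mathcal X=\{-N,\dots,N\}^d$ and $\mathcal Y=\{1,\dots,K\}$. Predicting rank $k$ when the true rank is $y$ costs $\mathcal C_{y,k}$, where $\mathcal C_{y,y}=0$ and the other entries are positive. We write $[\![\cdot]\!]$ for the indicator of a condition.

There are $T\ge2$ rounds. In round $t$, an adversary who has seen all earlier rounds chooses $\mathbf x_t\in\mathcal X$. The learner predicts $r_t$ and then observes a fresh draw $y_t\sim P(\cdot\mid\mathbf x_t)$. We call $P$ *stochastically ordered* if
$$P(y>k\mid\mathbf x)=F_k(\langle\mathbf u,\mathbf x\rangle),\qquad k=1,\dots,K-1,\tag{1}$$
for some $\mathbf u\in\mathbb R^d$ and some non-decreasing functions $F_k$. These functions may have jumps and flat pieces, and they need not be translates of one another. The learner knows $d,N,T$ and $\mathcal C$, but nothing about $\mathbf u$ or the $F_k$.

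With $G_t(k)=\sum_yP(y\mid\mathbf x_t)\,\mathcal C_{y,k}$, the *regret* is
$$\mathrm{Reg}=\sum_{t=1}^T\Big(G_t(r_t)-\min_kG_t(k)\Big).$$
Polynomial time means polynomial in $d,\log N,T$ and the encoding length of $\mathcal C$.

### 2.1 Reducing ranking to forecasting

In the *forecasting problem*, the learner sees $\mathbf x_t$, announces $q_t\in[0,1]$, and observes a label $z_t\in[0,1]$. Given $\mathbf x_t$ and the earlier rounds, $z_t$ has some mean $p_t$ and is independent of the learner's current random choice.

We compare the forecasts with a *monotone model* $\pi_t=F(\langle\mathbf u,\mathbf x_t\rangle)$, where $F\colon\mathbb R\to[0,1]$ is non-decreasing. Round $t$ *crosses* a level $c$ if exactly one of $\pi_t$ and $q_t$ exceeds $c$. Define the *absolute error* and the *crossing error* by
$$\mathcal E=\sum_t|\pi_t-q_t|,\qquad \mathcal E(c)=\sum_t|\pi_t-q_t|\,[\![t\text{ crosses }c]\!].$$

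Let $\Delta_{y,k}=\mathcal C_{y,k}-\mathcal C_{y,k+1}$. This is the label times the weight of the $k$-th extended example in [3]. We call $\mathcal C$ *regular* if $\Delta_{y,k}$ is non-increasing in $k$ and non-decreasing in $y$. Every cost that is a convex function of $k-y$ is regular, including the absolute, squared and quantile costs.

For a regular cost, put
$$\rho_k=\Delta_{K,k}-\Delta_{1,k}>0,\qquad z^{(k)}=\frac{\Delta_{y,k}-\Delta_{1,k}}{\rho_k},\qquad c_k=\frac{-\Delta_{1,k}}{\rho_k}.$$
The label $z^{(k)}\in[0,1]$ is a non-negative combination of the indicators $[\![y>j]\!]$. By (1), its mean $p^{(k)}_t$ follows a monotone model. We run one forecaster for each $k$ and use the counting rule of [3]:
$$r_t=1+\sum_{k=1}^{K-1}[\![q_t^{(k)}>c_k]\!].\tag{2}$$

The analysis of (2) follows [3, 4]. Fix $t$ and let $\bar\Delta_k=G_t(k)-G_t(k+1)=\rho_k(p_t^{(k)}-c_k)$. Since $\bar\Delta_k$ is non-increasing in $k$,
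$$G_t(1)-G_t(r_t)=\sum_{k<r_t}\bar\Delta_k\ \ge\ \sum_k\bar\Delta_k[\![q_t^{(k)}>c_k]\!].$$
Also $G_t(1)-\min_kG_t(k)\le\sum_k\bar\Delta_k[\![p_t^{(k)}>c_k]\!]$. The regret of the round is therefore at most the sum of $|\bar\Delta_k|$ over those $k$ for which the two indicators differ. For each such $k$, we have $|\bar\Delta_k|\le\rho_k|p_t^{(k)}-q_t^{(k)}|$.

For an arbitrary cost, we instead forecast the labels $[\![y>j]\!]$. We substitute the forecasts for the probabilities in
$$G_t(k)=\mathcal C_{1,k}+\sum_{j=1}^{K-1}(\mathcal C_{j+1,k}-\mathcal C_{j,k})\,P(y>j\mid\mathbf x_t),\tag{3}$$
and predict a minimizer. With $\kappa_j=\max_k|\mathcal C_{j+1,k}-\mathcal C_{j,k}|$, each estimated cost is off by at most $\sum_j\kappa_j|p^{(j)}_t-q^{(j)}_t|$. Summing over the rounds gives the following theorem, in which the errors are measured against $\pi_t=p_t^{(k)}$.

**Theorem 1 (reduction)** *Assume (1). For a regular cost, rule (2) satisfies $\mathrm{Reg}\le\sum_k\rho_k\,\mathcal E^{(k)}(c_k)$, where $\sum_k\rho_k=\mathcal C_{1,K}+\mathcal C_{K,1}$. For any cost, the rule based on (3) satisfies $\mathrm{Reg}\le2\sum_k\kappa_k\,\mathcal E^{(k)}$.*

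### 2.2 Ordered thresholds

A monotone model can be written as a thresholded model with one threshold for each level. The classical bound on the weights of threshold functions [11] keeps the parameters short. Let $W=(2dN)^{d+1}$.

**Lemma 2 (integer form)** *Let $\pi$ be a monotone model on $\mathcal X$. There are an integer vector $\mathbf u$ and a non-decreasing function $\theta\colon[0,1]\to\mathbb Z+\frac12$ such that, for all $\mathbf x\in\mathcal X$ and $a\in[0,1]$,*
$$\pi(\mathbf x)>a\iff\langle\mathbf u,\mathbf x\rangle>\theta(a).\tag{4}$$
*Moreover, $|\theta(a)|\le(W+1)/2$ and $\|(\mathbf u,-\theta(a))\|\le W$.*

PROOF Let $\mathbf u_0$ be the original direction. For $\mathbf v\in\{-2N,\dots,2N\}^d$, impose $\langle\mathbf u,\mathbf v\rangle\ge1$ if $\langle\mathbf u_0,\mathbf v\rangle>0$, and $\langle\mathbf u,\mathbf v\rangle=0$ if $\langle\mathbf u_0,\mathbf v\rangle=0$. This polyhedron contains a multiple of $\mathbf u_0$. It contains no line, because every coordinate is constrained, so it has a vertex.

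By Cramer's rule, a positive multiple $\mathbf u$ of the vertex has integer entries of magnitude at most $d!\,(2N)^d\le(2dN)^d$. It orders $\mathcal X$ exactly as $\mathbf u_0$ does, and both $\|\mathbf u\|$ and $|\langle\mathbf u,\mathbf x\rangle|$ are at most $W/2$. Take $\theta(a)=\frac12+\max\{\langle\mathbf u,\mathbf x\rangle:\pi(\mathbf x)\le a\}$, or $-(W+1)/2$ if this set is empty. ∎

## 3 A forecasting algorithm

The analysis of the Isotron [7] rests on the fact that $\pi_t-q_t$ and $\langle\mathbf u,\mathbf x_t\rangle-\theta(q_t)$ never have opposite signs. If the residuals are nearly uncorrelated with linear functions of $\mathbf x_t$ and with monotone functions of $q_t$, the sum of these products is small. Without a Lipschitz condition this says little, since a few enormous scores can hide all the others.

Batch algorithms for noisy halfspaces meet the same difficulty by removing outliers [12] or by computing a Forster transform [13]. Both methods need the data in advance. We use online weights instead, with the parameters
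$$b=\lceil\log_2(TW)\rceil,\quad h=\lceil\log_2(T+1)\rceil,\quad\lambda=\frac1{4W^2},\quad\Lambda=5(d+1)b,\quad L=32(h+1)\Lambda .$$
Thus $b=O(d\log(2dN)+\log T)$ and $L=O(db\log T)$.

One estimate is used twice. Suppose $\mathbf A=\lambda\mathbf I+\sum_{t\le T}\mathbf v_t\mathbf v_t^\top$, where the $\mathbf v_t$ have at most $d+1$ entries, each of magnitude at most $N$. Bounding the determinant through the trace gives
$$\ln\det(\mathbf A/\lambda)\le(d+1)\ln(1+4TN^2W^2)\le\Lambda.\tag{5}$$

### 3.1 Weighting the examples

Forecasts lie on a grid of $M=2^h\le2T$ equally spaced points from $0$ to $1$. The spacing is at most $1/T$. Repeatedly halving the grid produces $2M-1$ sets of consecutive points, which we call *blocks*. Each grid point lies in $h+1$ blocks.

A *cell* is a pair $(i,J)$ of a *layer* $i\in\{1,\dots,h\}$ and a block $J$. Number the examples that a cell receives by $1,2,\dots$. Those numbered $2^j,\dots,2^{j+1}-1$ form a *segment* of *capacity* $n=2^j$, where $0\le j<h$. A segment is *long* if $n\ge L$, and *short* otherwise. Each long segment keeps a matrix $\mathbf A$, initially $\lambda\mathbf I_{d+1}$.

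Let $\tilde{\mathbf x}_t=(\mathbf x_t,1)$. Once $q_t$ has been chosen, example $t$ enters layer 1. On entering layer $i$, it is received by the $h+1$ cells $(i,J)$ with $q_t\in J$, and it gets a weight in each of them.

- A short segment gives it the weight $\beta=1$.
- A long segment of capacity $n$ gives it the largest $\beta\in\{1,\frac12,\frac14,\dots\}$ such that
$$\beta^2\,\tilde{\mathbf x}_t^\top\mathbf A^{-1}\tilde{\mathbf x}_t\le L/n,\tag{6}$$
and then adds $\beta^2\tilde{\mathbf x}_t\tilde{\mathbf x}_t^\top$ to $\mathbf A$.

If all $h+1$ weights equal 1, the example *settles* in layer $i$. Otherwise it also enters layer $i+1$. Weights of the type (6) have been used to make linear bandits robust to corruption [14]. The purpose of the layers is to make every example count fully somewhere.

**Lemma 3 (halving)** *At most $2^{1-i}T$ examples enter layer $i$. In particular, every example settles in one of the $h$ layers.*

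PROOF When a long segment assigns a weight $\beta<1$, the left side of (6) exceeds $L/(4n)$. Then $\ln\det\mathbf A$ grows by at least $\ln(1+L/(4n))\ge L/(8n)$. By (5), this happens at most $8\Lambda n/L$ times in the segment.

The capacities of the non-empty segments of a cell add up to at most twice the number of examples it receives. If $m$ examples enter a layer, at most $16\Lambda(h+1)m/L=m/2$ of them therefore fail to settle there. Finally, $2^{-h}T<1$. ∎

### 3.2 Choosing the forecast

Each long segment has $M+1$ *tests*. A test assigns a vector $\mathbf v_t$ to each round, and this vector is zero unless example $t$ belongs to the segment. If it belongs with weight $\beta_t$, the *linear test* has $\mathbf v_t=\beta_t\tilde{\mathbf x}_t$. For each grid point $a$, there is also a one-dimensional *threshold test* with $\mathbf v_t=\beta_t[\![q_t\ge a]\!]$. Given the past and $\mathbf x_t$, all these vectors are determined by $q_t$.

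For a test, let $\mathbf A=\lambda\mathbf I+\sum_t\mathbf v_t\mathbf v_t^\top$ and $\mathbf S=\sum_t(z_t-q_t)\mathbf v_t$, summing over the rounds so far. Its *potential* is the Gaussian mixture used for self-normalized bounds [15]:
$$\mathop{\mathbb E}_{\boldsymbol\omega\sim\mathcal N(0,\mathbf I/\lambda)}\ \prod_t e^{(z_t-q_t)\langle\boldsymbol\omega,\mathbf v_t\rangle-\langle\boldsymbol\omega,\mathbf v_t\rangle^2/2}=\frac{\exp(\mathbf S^\top\mathbf A^{-1}\mathbf S/2)}{\sqrt{\det(\mathbf A/\lambda)}}.\tag{7}$$
Let $\Psi$ be the sum of all the potentials. Initially $\Psi$ is the number of tests, which is at most $2Mh^2(M+1)\le64T^4$.

We keep $\Psi$ small by defensive forecasting [16], randomizing between neighboring grid points as in [17]. Threshold tests are used in a similar way for online omniprediction in [18].

After seeing $\mathbf x_t$, let $\Psi(q,z)$ be the value that $\Psi$ would take after forecast $q$ and label $z$. For each grid point $q$, compute a rational $D(q)$ within $\Psi/T$ of $\Psi(q,1)-\Psi(q,0)$. Then proceed as follows.

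1. If $D(0)\le0$, forecast $0$.
2. Otherwise, if $D(1)\ge0$, forecast $1$.
3. Otherwise, take neighbors $q<q'$ with $D(q)>0\ge D(q')$. Draw $q_t\in\{q,q'\}$ so that $\mathbb E\,D(q_t)=0$.

There are polynomially many tests, every weight has $O(b)$ bits, and every potential lies between $e^{-\Lambda/2}$ and $e^{T/2}$. The forecaster therefore runs in polynomial time.

**Lemma 4 (calibration)** *With probability at least $1-1/T$, every test and every vector $\boldsymbol\omega$ satisfy*
$$\Big|\sum_{t=1}^T(p_t-q_t)\langle\boldsymbol\omega,\mathbf v_t\rangle\Big|\le3\sqrt{\Lambda\,\boldsymbol\omega^\top\mathbf A\boldsymbol\omega},$$
*where $\mathbf A$ is the final matrix of the test.*

PROOF Hoeffding's lemma gives $qe^{\alpha(1-q)}+(1-q)e^{-\alpha q}\le e^{\alpha^2/2}$ for every real $\alpha$. By (7), $q\Psi(q,1)+(1-q)\Psi(q,0)\le\Psi$. Since $\Psi(q,z)$ is convex in $z$,
$$\Psi(q,z)\le\Psi+(z-q)\big(\Psi(q,1)-\Psi(q,0)\big)\le\Psi+(z-q)D(q)+\Psi/T.$$
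Each factor in (7) is at most $\sqrt e$, so $|D(q)|\le3\Psi$. In cases 1 and 2, we have $(z-q_t)D(q_t)\le0$. In case 3, for every $z$,
$$\mathbb E\,(z-q_t)D(q_t)=\mathbb E\,(q'-q_t)D(q_t)\le3\Psi/T.$$
The expectation of $\Psi$ thus grows by a factor of at most $1+4/T$ per round, and by at most $e^4$ overall.

Define $\Psi'$ and $\mathbf S'$ in the same way, with $z_t-p_t$ in place of $z_t-q_t$. By Hoeffding's lemma, $\Psi'$ is a supermartingale. Markov's inequality shows that, with probability at least $1-1/T$, the final values satisfy $\Psi+\Psi'\le56\cdot64T^5\le e^{\Lambda/2}$.

On this event, (5) and (7) bound both $\mathbf S^\top\mathbf A^{-1}\mathbf S$ and $\mathbf S'^\top\mathbf A^{-1}\mathbf S'$ by $2\Lambda$, for every test. Apply the Cauchy–Schwarz inequality to $\langle\boldsymbol\omega,\mathbf S-\mathbf S'\rangle$. ∎

## 4 Regret bounds

The linear test detects only the errors made at the dominant scale of the score. The next lemma uses monotonicity to control the others.

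**Lemma 5 (witness)** *Consider at most $n$ rounds with weights $\beta_t\in(0,1]$, scores $\ell_t$, offsets $f_t$, and residuals $g_t=\pi_t-q_t$. Assume that $\pi_t$ is a non-decreasing function of $\ell_t$, and that the $q_t$ lie in an interval of length $\eta$. Assume also that, for some $\sigma,R>0$,*
$$\sum_t\beta_t|\ell_t|\ge\frac{n\sigma}{2L},\qquad|f_t|\le\frac{\sigma}{8L},\qquad\sum_t\beta_t|g_t||\ell_t-f_t|\le2R\sigma,\qquad\Big|\sum_t\beta_tg_t\Big|\le LR.$$
*Then some round $t^*$ has $|\ell_{t^*}|>\sigma/(4L)$ and $|g_{t^*}|\le16LR/n$. Moreover,*
$$\sum_t\beta_t|g_t|\le65LR+2n\eta.$$

PROOF Call a round *far* if $|\ell_t|>\sigma/(4L)$, and *near* otherwise. The near rounds contribute at most $n\sigma/(4L)$ to the first sum. Far rounds have $|\ell_t-f_t|\ge|\ell_t|/2$. Hence
$$\sum_{\text{far}}\beta_t|\ell_t|\ge\frac{n\sigma}{4L},\qquad\sum_{\text{far}}\beta_t|\ell_t||g_t|\le4R\sigma.$$
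Comparing the two sums gives the round $t^*$. The second inequality also gives $\sum_{\text{far}}\beta_t|g_t|\le16LR$.

Suppose that $\ell_{t^*}>0$. Every near round then has $\pi_t\le\pi_{t^*}$, so $g_t\le16LR/n+\eta$. Writing $g^+=\max\{g,0\}$ and adding the far rounds, we get $\sum_t\beta_tg_t^+\le32LR+n\eta$. The identity $|g|=2g^+-g$ finishes this case. If $\ell_{t^*}<0$, apply the same argument to $-g_t$. ∎

Several online bounds are known for special cases of the forecasting problem. Maass and Turán [19] learn noise-free halfspaces on $\mathcal X$ in polynomial time with $\mathrm{poly}(d,\log N)$ mistakes. With noisy labels, regret of order $\sqrt T$ is available from exponentially many experts [20]. The efficient online algorithm of Diakonikolas et al. [21] tolerates Massart noise, but it competes with the upper bound on the noise rate and pays polynomially for the inverse margin.

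The following theorem has none of these restrictions. It also allows the model to be misspecified and to be chosen in hindsight.

**Theorem 6 (forecasting bound)** *With probability at least $1-1/T$, the following holds for every monotone model and every $c\in[0,1]$ simultaneously. With $\zeta=\sum_t|p_t-\pi_t|$,*
$$\mathcal E(c)=O\big(L\sqrt{bhT}+Lh\zeta\big),\qquad\mathcal E=O\big(LT^{2/3}+Lh\zeta\big).$$
*The first bound also holds for $\sum_t(\pi_t-q_t)^2$.*

PROOF Assume the event of Lemma 4. Write the model as in Lemma 2, and let $g_t=\pi_t-q_t$.

*Charging rounds to segments.* Let $\mathcal J$ be any partition of the grid into blocks. If example $t$ settles in layer $i$ and $q_t\in J\in\mathcal J$, charge the round to its segment in the cell $(i,J)$. Its weight there is 1.

For a segment $\nu$ of capacity $n_\nu$, put
$$R_\nu=\sqrt{n_\nu}+\sum_{t\in\nu}|p_t-\pi_t|.$$
In a cell that receives $m$ examples, the values $\sqrt{n_\nu}$ of the non-empty segments add up to at most $(2+\sqrt2)\sqrt m$. Apply Cauchy–Schwarz within each layer, and then Lemma 3. Summing over the non-empty segments whose block is in $\mathcal J$, we obtain
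$$\sum_\nu R_\nu\le12\sqrt{|\mathcal J|T}+h\zeta,\qquad\sum_\nu n_\nu\le4T.\tag{8}$$
The error charged to a short segment is less than $L\le LR_\nu$. It remains to treat the long segments that are charged at least once.

*Estimates within a segment.* Fix such a segment, with block $J$, capacity $n$ and $R=R_\nu$. Sums over $t$ now run over this segment. Take any value $\theta_0$ of the function $\theta$, and put
$$\ell_t=\langle\mathbf u,\mathbf x_t\rangle-\theta_0,\qquad V=\lambda\|(\mathbf u,-\theta_0)\|^2+\sum_t\beta_t^2\ell_t^2,\qquad\sigma=\sqrt{LV/n}.$$
Thus $V$ is the quadratic form of the segment's final matrix at $(\mathbf u,-\theta_0)$. The matrix only grows, so (6) and Cauchy–Schwarz give $\beta_t|\ell_t|\le\sigma$.

The first term of $V$ is at most $1/4$. A charged round contributes at least $1/4$ to the second term, because $\ell_t$ is a half-integer. Therefore
$$\sum_t\beta_t|\ell_t|\ge\frac1\sigma\sum_t\beta_t^2\ell_t^2\ge\frac V{2\sigma}=\frac{n\sigma}{2L}.\tag{9}$$
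Note that $3\sqrt{\Lambda V}\le\sigma\sqrt n$ and $3\sqrt{\Lambda(\lambda+n)}\le L\sqrt n$. Applying Lemma 4 and then replacing $p_t$ by $\pi_t$ gives
$$\Big|\sum_t\beta_tg_t\ell_t\Big|\le R\sigma,\qquad\Big|\sum_t\beta_tg_t[\![q_t\ge a]\!]\Big|\le LR\quad\text{for every grid point }a.\tag{10}$$

*The absolute error.* Let $\eta$ be the diameter of $J$, and choose $\theta_0=\theta(\min J)$. Replace every $q_t$ by $\min J$, and call the new residuals $g'_t$. By (4), $g_t'\ell_t\ge0$. With $R'=R+n\eta$, the bounds (10) imply
$$\sum_t\beta_t|g_t'||\ell_t|\le R'\sigma,\qquad\Big|\sum_t\beta_tg_t'\Big|\le LR'.$$
Lemma 5, with $f_t=0$ and an interval of length zero, gives $\sum_t\beta_t|g'_t|\le65LR'$. Hence $\sum_t\beta_t|g_t|\le66L(R+n\eta)$.

Let $\mathcal J$ consist of $2^{\lceil h/3\rceil}=\Theta(T^{1/3})$ equal blocks, so that $\eta\le1/|\mathcal J|$. Then (8) gives the bound on $\mathcal E$.

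*A partition adapted to $c$.* For the crossing error, choose $\theta_0=\theta(c)$ and let $f(q)=\theta(q)-\theta(c)$. This function is non-decreasing and integer-valued, and $|f|\le W+1$.

Group the grid points according to whether $q>c$, and according to the value $s\in\{\frac12,1,2,4,\dots\}$ for which $|f(q)|+\frac12\in[s,2s)$. There are at most $4b$ groups, and each group $\Gamma$ consists of consecutive grid points.

Call a block $J\subseteq\Gamma$ *deep* if its diameter is at most both $\min J-\min\Gamma$ and $\max\Gamma-\max J$. Singletons are deep, so the maximal deep blocks partition $\Gamma$. A maximal deep block with $m$ points has a parent that is not deep. It therefore starts among the first $3m$ points of $\Gamma$ or ends among the last $3m$, and there are at most six such blocks of each size. Let $\mathcal J$ collect the maximal deep blocks of all the groups. Then $|\mathcal J|\le24bh$.

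*The crossing error.* Fix a charged long segment whose block $J\in\mathcal J$ has diameter $\eta$ and lies in a group $\Gamma$ with value $s$. Put $f_t=f(q_t)$.

On $J$, the function $f$ is a linear combination of the indicators $[\![q\ge a]\!]$. The absolute values of the coefficients add up to $|f(\min J)|+f(\max J)-f(\min J)\le3s$. Also, (4) gives $g_t(\ell_t-f_t)\ge0$. By (10),
$$\sum_t\beta_t|g_t||\ell_t-f_t|\le R(\sigma+3Ls).\tag{11}$$

Suppose first that $\sigma\le16Ls$. In a round that crosses $c$, either $\ell_t\le-\frac12$ and $f_t\ge0$, or $\ell_t\ge\frac12$ and $f_t\le0$. In both cases $|\ell_t-f_t|\ge|f_t|+\frac12\ge s$. By (11), the crossing error charged to the segment is at most $19LR$.

Suppose next that $\sigma>16Ls$. Then $|f_t|<\sigma/(8L)$, and the right side of (11) is at most $2R\sigma$. Together with (9) and (10), this lets us apply Lemma 5. Its witness satisfies $|\ell_{t^*}|>4s$, whereas $|f|<2s$ throughout $\Gamma$. By (4), either $\pi_{t^*}>\max\Gamma$ or $\pi_{t^*}\le\min\Gamma$. Since $J$ is deep, $\eta\le|g_{t^*}|\le16LR/n$. The lemma now gives $\sum_t\beta_t|g_t|\le97LR$.

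Every segment is thus charged a crossing error of at most $97LR_\nu$, and (8) gives the bound on $\mathcal E(c)$. Finally, $\int_0^1\mathcal E(c)\,dc=\sum_t(\pi_t-q_t)^2$. ∎

Our main result follows.

**Theorem 7 (regret under stochastic ordering)** *There is a polynomial-time learner with the following guarantees, for every stochastically ordered $P$ and every adaptive adversary. If $\mathcal C$ is regular, then*
$$\mathbb E\,\mathrm{Reg}=O\Big((\mathcal C_{1,K}+\mathcal C_{K,1})\;d\,(b\log T)^{3/2}\sqrt T\Big).$$
*For every cost matrix,*
$$\mathbb E\,\mathrm{Reg}=O\Big(\Big(\sum_k\kappa_k\Big)\,d\,b\,T^{2/3}\log T\Big).$$
*Here $b=O(d\log(2dN)+\log T)$, and the implied constants are absolute.*

PROOF Apply Theorem 6 with $\zeta=0$ to each forecaster in Theorem 1. Its errors never exceed $T$, so the failure event adds at most 1 to their expectations. ∎

Real inputs can be handled by rounding. Suppose that $\mathbf x_t\in[-1,1]^d$, that $\|\mathbf u\|_1\le1$, and that the link has Lipschitz constant $H\ge1$. Rounding $N\mathbf x_t$ to an integer vector, with $N=\lceil HT\rceil$, gives $\zeta\le1$. The bounds of Theorem 6 then depend only on $\log H$, while those of [6, 7, 8] are polynomial in $H$.

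Because the inputs may be adaptive, the learner itself may select them. Suppose that the adversary offers $m$ items from $\mathcal X$ in each round. The learner picks one, observes only the rank of that item, and earns a known non-decreasing function of the rank, with values in $[0,1]$.

**Corollary 8 (recommendation)** *Under (1), there is a polynomial-time learner whose expected total reward is within $\mathrm{poly}(d,b)\sqrt m\,T^{3/4}$ of that of always picking the best item.*

PROOF Use the reward as the label. For each item $a$, let $p_a$ be its mean reward, and let $\bar q_a$ be the smallest forecast that Section 3.2 could issue for it in this round. For any $\gamma>0$, inverse gap weighting [22] computes from $\bar q$ a distribution over the items such that, whatever the means are,
$$\mathbb E_a\big[\max_{a'}p_{a'}-p_a\big]\le\frac{2m}\gamma+\frac\gamma4\,\mathbb E_a(p_a-\bar q_a)^2.$$
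Draw $a$ from this distribution and pass that item to the forecaster. The actual forecast is within $1/T$ of $\bar q_a$. By Theorem 6, the squared terms sum to $\mathrm{poly}(d,b)\sqrt T$ in expectation. Take $\gamma=\sqrt m\,T^{1/4}$. ∎

## 5 Lower bounds

We first show, by standard testing arguments, that neither exponent in Theorem 7 can be improved and that some dependence on $N$ is necessary.

**Theorem 9 (optimal exponents)** *Let $d=1$ and $\mathcal C_{y,k}=[\![y\ne k]\!]$. Under (1), the worst-case expected regret of every learner is*

- *$\Omega(\sqrt T+\min\{T,\log N\})$ for $K=2$, where this cost is regular;*
- *$\Omega(T^{2/3})$ for $K=3$ and $N\ge T^{1/3}$.*

PROOF Suppose that ranks 1 and 2 have probabilities $a+\tau\epsilon$ and $a-\tau\epsilon$, where $\tau$ is a fair sign and $a-\epsilon\ge3/8$. The two possible laws have Kullback–Leibler divergence at most $11\epsilon^2$. By Pinsker's inequality, a guess of $\tau$ from at most $(8\epsilon)^{-2}$ observations is wrong with probability at least $1/3$.

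For $K=2$, repeat one input with $a=1/2$ and $\epsilon=1/(8\sqrt T)$. Each wrong guess adds $2\epsilon$ to the regret. Alternatively, take noise-free labels with a random threshold, and choose the inputs by bisection. Each of the first $\min\{T,\lfloor\log_2N\rfloor\}$ labels is then a fair coin to the learner.

For $K=3$, let $m=\lceil T^{1/3}\rceil$ and $\epsilon=1/(40m)$, and cycle through the inputs $1,\dots,m$. At input $i$, use $a_i=0.45-2i\epsilon$ and an independent sign $\tau_i$, and give rank 3 the probability $1-2a_i\le0.2$. Condition (1) holds for all choices of signs. Each input occurs at most $m^2$ times, so each round has expected regret at least $2\epsilon/3$. ∎

In (1), the sets $\{\mathbf x:P(y>k\mid\mathbf x)>c\}$ are bounded by parallel hyperplanes, as in the thresholded model of [3]. The reduction in [3] itself needs only nested decisions. It is natural to ask whether nested hyperplanes would also suffice for Theorem 7.

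A simple example is the *location–scale model*, in which the score is perturbed by logistic noise whose scale is a second linear function. For $K=2$ it reads
$$P(y=2\mid\mathbf x)=\frac1{1+\exp(-\langle\mathbf u,\mathbf x\rangle/\langle\mathbf v,\mathbf x\rangle)},\tag{12}$$
where $\langle\mathbf v,\mathbf x\rangle\ge1$ on all inputs that occur. Here the link is known, and the Bayes rule for every cost matrix is a halfspace. Nevertheless, the model is hard to learn.

We use the learning-with-errors (LWE) assumption [23] with short secrets [24]. Let $\chi$ be a rounded Gaussian of standard deviation $\sqrt n$, conditioned on $[-n,n]$, and let $Q=Q(n)$ be any polynomially bounded prime. Draw $\mathbf s\sim\chi^n$. An LWE sample is $(\mathbf a,\langle\mathbf s,\mathbf a\rangle+e\bmod Q)$, with $\mathbf a$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones with constant advantage.

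Hiding a polynomial threshold function among the parallel layers of an LWE distribution is a known route to hardness for halfspaces with unstructured noise [25, 26]. To obtain the parametric noise (12), we add a random dilation. It blurs every layer except the one through the origin.

**Theorem 10 (nested hyperplanes are hard)** *Assume LWE, and fix $\alpha>0$. No polynomial-time learner has expected regret $\mathrm{poly}(d,\log N)\,T^{1-\alpha}$ for the classification cost in all models (12), even on i.i.d. inputs.*

PROOF Suppose that there is such a learner. Let $m=n^2+1$. The construction below has $d=O(n^2)$ and, for large $n$, $\log N\le n$. We can therefore fix a polynomial $T=T(n)\ge m^3$ for which the regret bound is at most $T/(1000m)$. Put $\gamma=(nT)^{-4}$ and $B=2m/\gamma$, and let $Q$ be a prime between $8m/\gamma^2$ and $16m/\gamma^2$.

Convert each sample into an example as follows. Real numbers are drawn to polynomially many bits, which has a negligible effect.

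1. Add an independent uniform number from $[0,1)$ to each coordinate, and divide by $Q$. Then add a uniform integer from $\{-m,\dots,m-1\}$ to the last coordinate. Call the result $(\mathbf a,a_0)\in[0,1)^n\times[-m,m)$.
2. Draw a fair sign $\tau$, a uniform $\xi\in[\gamma,2\gamma]$, and a uniform $\mu\in[1,1+1/n]$. Set $\mathbf a'=\mu\mathbf a$ and $a_0'=\mu a_0+\tau\xi$.
3. Let $(\mathbf X,X_0)=\lfloor B(\mathbf a',a_0')\rfloor$. The input $\mathbf x$ lists the monomials of degree one and two in these integers. The rank is 2 if $\tau=1$, and 1 otherwise.

Changing $\tau$ from $1$ to $-1$ shifts the law of $\tau\xi$ by $-3\gamma$.

*Uniform samples.* Here $a_0$ is uniform and independent of $(\mathbf a,\mu)$. The laws of $\mathbf x$ given the two signs are thus within total variation $\gamma$. Every prediction errs with probability at least $\frac12-\gamma$.

*LWE samples.* We may assume $\mathbf s\ne\mathbf 0$, so that $\langle\mathbf s,\mathbf a\rangle$ is uniform modulo 1. Modulo 1, the number $a_0$ differs from $\langle\mathbf s,\mathbf a\rangle$ by at most $2m/Q$. This difference causes a wrap-around with probability at most $4m/Q$. Otherwise it can be absorbed into $\xi$ at a cost of $4m/(Q\gamma)$ in total variation.

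Up to total variation $\gamma$, we may thus take $a_0$ to be uniform among the $2m$ numbers $\langle\mathbf s,\mathbf a\rangle+j$ in $[-m,m)$ with integer $j$. Since $|\langle\mathbf s,\mathbf a\rangle|<m$, we have $|j|<2m$ and $\Pr(j=0)=1/(2m)$. Moreover,
$$a_0'-\langle\mathbf s,\mathbf a'\rangle=\mu j+\tau\xi.\tag{13}$$

We claim that the input is nearly independent of $\tau$ when $j\ne0$. The joint density of $(\mathbf a',\mu,j)$ is
$$\frac n{2m}\,\mu^{-n}\,[\![1\le\mu\le1+1/n]\!]\;[\![\mathbf a'\in[0,\mu)^n]\!]\;[\![-m\le\langle\mathbf s,\mathbf a'\rangle/\mu+j<m]\!].$$
For fixed $(\mathbf a',j)$, this function of $\mu$ is decreasing on an interval, vanishes elsewhere, and is at most $n/(2m)$. A translation by at most $3\gamma$ changes it by at most $3\gamma n/m$ in $L_1$.

By (13), changing the sign when $j\ne0$ has the same effect on $(\mathbf a',a'_0)$ as translating $\mu$ by $-3\gamma/j$ with $\mathbf a'$ fixed. There are fewer than $4m$ values of $j$, and $\mathbf a'$ ranges over a volume of less than 3. Replacing the rank by a fresh fair coin whenever $j\ne0$ therefore changes the law of the example by $O(n\gamma)$ in total variation.

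Now let $Z=X_0-\langle\mathbf s,\mathbf X\rangle$. It differs from $B$ times (13) by at most $m=B\gamma/2$. If $j=0$, then $B\gamma/2\le\tau Z\le5B\gamma/2$. If $j\ne0$, then $|Z|\ge B/2$. Choose $\mathbf u$ and $\mathbf v$ so that
$$\langle\mathbf u,\mathbf x\rangle=B\sqrt\gamma\,Z,\qquad\langle\mathbf v,\mathbf x\rangle=Z^2\ge1.$$
When $j=0$, their ratio has sign $\tau$ and magnitude at least $2/(5\sqrt\gamma)$. When $j\ne0$, its magnitude is at most $2\sqrt\gamma$.

Each example is consequently within total variation $O(n\sqrt\gamma)=o(1/T)$ of an example from an exact model (12). The Bayes error of that model is at most $\frac12-\frac1{4m}+\sqrt\gamma$.

*The distinguisher.* Run the learner on $T$ converted samples, and accept if it makes at most $T(\frac12-\frac1{8m})$ mistakes. For large $n$, the inequalities of Markov and Azuma show that it accepts LWE samples with probability at least $0.9$. By Azuma's inequality, it accepts uniform samples with probability $o(1)$. This contradicts the assumption. ∎

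## 6 Conclusion

Stochastic ordering along a linear score is enough for efficient ordinal regression, even when the inputs are chosen adaptively. Extended examples and reweighted calibration tests give regret of order $\sqrt T$ for regular costs and $T^{2/3}$ for all costs, and both exponents are optimal. Under LWE, the result cannot be extended from parallel to nested hyperplanes. We have not optimized the polynomial factors in $d$ and $\log N$ or the running time, and we do not know whether the exponent in Corollary 8 can be lowered.
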